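# ADAPTIVE SUPPORT RECOVERY OF BLOCK-SPARSE SIGNALS UNDER A PER-BLOCK ENERGY LIMIT: A SHARP THRESHOLD AND A SQUARE-ROOT LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kwon and Rao showed that blocks of fixed size $b$ reduce the number of Gaussian measurements needed for exact support recovery by a factor of at least $b$, and by exactly $b$ when the nonzero entries have equal magnitudes. We determine how much more is gained when the measurements are adaptive, but no block receives more energy than a Gaussian matrix gives it on average. The number of nonzero blocks is fixed, their directions are unknown, and their signal-to-noise ratios (SNRs) have known lower bounds in fixed proportions. For every growth of the block size we find the sharp asymptotic threshold, in terms of the feedback capacity of the Gaussian multiple access channel. For fixed $b$, equal magnitudes and vanishing SNR, the factor $b$ becomes $b^2$. If there are $M$ blocks and the smallest block SNR $\gamma$ satisfies $\gamma\min(b,\sqrt{\log M})\to0$, the threshold is
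$$n=\frac1\gamma\left(\frac{2\log M}{b}+\sqrt{8\log M}\right),$$
and two batches of measurements attain it. Every nonadaptive design needs at least $(2-o(1))\log M/\gamma$ measurements.

*Index Terms*— Support recovery, block sparsity, adaptive sensing, beamforming, feedback capacity

## 1. INTRODUCTION

In support recovery, one observes $\mathbf Y=A\mathbf X+\mathbf Z$, with measurement matrix $A\in\mathbb R^{n\times m}$ and noise $\mathbf Z$, and must locate the few nonzero entries of $\mathbf X$. For a fixed number of nonzero entries, Jin, Kim and Rao [1] found the smallest possible $n$ by treating each entry as a sender on a multiple access channel (MAC).

Kwon and Rao [2] extended this view to nonzero entries that form blocks of size $b$, where each block acts as a sender with $b$ antennas. They concluded that the block structure divides $n$ by at least $b$, with equality for entries of equal magnitude. Their Gaussian matrix spreads energy evenly over the $b$ directions of a block, although only one direction carries signal. We ask how far their result can be improved by learning that direction while measuring.

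Adaptive sensing has mostly been studied under a limit on the total energy, which allows energy to be moved toward the support [3], [4]. In that setting Castro and Tánczos [5] obtained an energy saving quadratic in the length of an active interval. Their nonzero entries are equal and positive, so the direction is known in advance. Here the directions are unknown, and we keep the separate limit on each block that underlies the MAC analogy of [2]. No energy can be moved between blocks.

Training followed by transmission is a familiar scheme, and its energy split has been optimized in several models [6]–[8]. Our construction uses it. The main difficulty is to prove that no design does better, including designs that learn and exploit the direction at the same time. The closest converse we know is due to Chen [9], who bounded the beamforming gain of a single sender with output feedback and finite coherence time. Rajaraman et al. [10] bounded, up to logarithmic factors, how fast a direction can be learned in ridge bandits. A sharp threshold requires the exact leading constant of the received energy. Lemma 1 provides it and, to our knowledge, is new.

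For a fixed number of nonzero blocks, we use this lemma to reduce adaptive support recovery to a Gaussian MAC with feedback and explicit powers. At low SNR and equal magnitudes, fixed blocks then save a factor $b^2$. For blocks much longer than $\sqrt{\log M}$, at sufficiently low SNR, the factor $\log M$ in the number of measurements is replaced by $\sqrt{2\log M}$.

Section 2 gives the model, and Section 3 describes the corresponding communication problem. Section 4 states the main theorem and its consequences. Section 5 proves the theorem, and Section 6 concludes.

## 2. SIGNAL MODEL AND PROBLEM FORMULATION

We use the signal model of [2]. The signal has $M=m/b$ blocks of size $b$. Indices $B_1,\dots,B_K$ are drawn uniformly without replacement from $[M]=\{1,\dots,M\}$. Block $B_j$ equals $\mathbf w_j\in\mathbb R^b$, and all other blocks are zero. Let $A_i\in\mathbb R^{n\times b}$ be the $i$-th block of columns of $A$, with rows $\mathbf a_{t,i}$. Normalizing the noise variance to one, we observe
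$$Y_t=\sum_{j=1}^K\langle \mathbf a_{t,B_j},\mathbf w_j\rangle+Z_t,\qquad t\in[n],\tag{1}$$
where the $Z_t$ are i.i.d. $\mathcal N(0,1)$.

A *design* chooses row $t$ as a function of $Y_1,\dots,Y_{t-1}$ and an independent random seed $U$. In every realization it must satisfy
$$\|A_i\|_F^2\le nb\qquad\text{for all }i\in[M].\tag{2}$$
A design is *nonadaptive* if $A$ depends only on $U$. It uses *two batches* if an initial set of rows depends only on $U$, and the other rows depend only on $U$ and the outputs of that set. The $\mathcal N(0,1)$ matrix of [2] satisfies (2) after it is shrunk slightly and the blocks that still violate (2) are set to zero. With probability tending to one, none of those blocks is active.

The design and the decoder know $K$, $b$ and lower bounds $\gamma_1\ge\dots\ge\gamma_K=\gamma>0$ on the block SNRs. They know nothing else about $\mathbf w$. The error probability is
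$$P_e=\sup_{\mathbf w:\ \|\mathbf w_j\|^2\ge\gamma_j\ \forall j}\ \mathbb P\big(\text{decoder output}\ne\{B_1,\dots,B_K\}\big).\tag{3}$$

Throughout, $M\to\infty$ and $n\to\infty$, while $K$ and the ratios $\gamma_j/\gamma$ are fixed. Both $b$ and $\gamma$ may vary arbitrarily with $M$. Logarithms are natural, and $L=\log M$. We call $n^*$ the *threshold* if, for every $\epsilon\in(0,1)$, $P_e\to0$ is possible with $(1+\epsilon)n^*$ measurements and impossible with $(1-\epsilon)n^*$.

## 3. AN INFORMATION THEORETIC PERSPECTIVE ON ADAPTIVE MEASUREMENTS

For fixed $b$ and $\|\mathbf w_j\|^2=\gamma_j$, the threshold in [2] is $L/c$, where
$$c=\min_{\emptyset\ne\mathcal T\subseteq[K]}\frac1{2|\mathcal T|}\log\Big(1+\sum_{j\in\mathcal T}\gamma_j\Big).\tag{4}$$
Adaptivity changes the communication problem in two ways.

First, the senders obtain feedback. Consider the channel $Y_t=\sum_jX_{j,t}+Z_t$, $t\in[N]$. Each sender has an independent uniform message from a set of size $Q$. The symbol $X_{j,t}$ depends on the message of sender $j$ and on the past outputs, and $\mathbb E\sum_tX_{j,t}^2\le NS_j$. For $\mathbf S=(S_1,\dots,S_K)$, the symmetric feedback capacity $C(\mathbf S)$ is the supremum of the rates $(\log Q)/N$ attained by arbitrarily long codes with arbitrarily small error.

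We use the following standard facts. Time division and the cut-set bound give $C_-\le C\le C_+$, where
$$C_-(\mathbf S)=\frac{\log(1+K\min_jS_j)}{2K},\qquad C_+(\mathbf S)=\min\Big\{\frac{\log(1+\min_jS_j)}2,\ \frac{\log(1+K\sum_jS_j)}{2K}\Big\}.\tag{5}$$
By Fano's inequality, every code with error $\epsilon$ satisfies
$$(1-\epsilon)\log Q\le NC_+(\mathbf S)+\log2.\tag{6}$$
If the ratios $S_i/S_j$ stay bounded, then $C_+/C_-\to1$ as the powers tend to zero or to infinity. The function $C$ is nondecreasing, and time sharing with silence gives $C(\lambda\mathbf S)\le\lambda C(\mathbf S)$ for $\lambda\ge1$. In particular, $C$ is continuous on $(0,\infty)^K$.

Ozarow [11] determined $C$ for $K=2$. For $K$ equal powers $S$, the scheme of Kramer [12] and the converse of Sula, Gastpar and Kramer [13] give
$$C_K(S):=C(S,\dots,S)=\frac1{2K}\log(1+KS\phi),\tag{7}$$
where $\phi\in[1,K]$ is the unique solution of $(1+KS\phi)^{K-1}=(1+S\phi(K-\phi))^K$; see also [14]. These formulas make our threshold explicit, but the proofs do not use them.

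Second, a sender can learn its direction. Give a block of SNR $\gamma$ the normalized budget $E=n\gamma$. Spending a part $x$ of it on training along $r$ directions turns out to give a beamforming gain of about $rx/(r+x)$ for the remainder. This suggests the received energy
$$G_r(E)=\max_{0\le x\le E}\ (E-x)\frac{rx}{r+x}=\frac{E^2}{\big(1+\sqrt{1+E/r}\big)^2}.\tag{8}$$
The maximum is attained at $x=\sqrt{G_r(E)}\le E/2$. Direct calculation gives
$$E=\frac{G_r(E)}r+2\sqrt{G_r(E)},\qquad \tfrac16E\min(r,E)\le G_r(E)\le E\min(r,E/4).\tag{9}$$
Moreover, for $\lambda\ge1$ and $q\le r$,
$$\lambda G_r(E)\le G_r(\lambda E)\le\lambda^2G_r(E),\qquad \tfrac qr\,G_r(E)\le G_q(E)\le G_r(E).\tag{10}$$
The next section shows that these two effects account for the whole benefit of adaptivity.

## 4. MAIN RESULTS AND THEIR IMPLICATIONS

### 4.1. Sufficient and necessary condition

**Theorem 1** (*Adaptive threshold*). In the setting of Section 2, put
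$$r=\min(b,n),\qquad S_j=G_r(n\gamma_j)/n.$$

(a) If $\liminf nC(\mathbf S)/L>1$, there are designs and decoders with $P_e\to0$.

(b) If $P_e\to0$ for some designs and decoders, then $\liminf nC(\mathbf S)/L\ge1$.

(c) If $\liminf nC_-(\mathbf S)/L>1$, two batches suffice for $P_e\to0$.

By (10), the ratios $S_i/S_j$ are bounded. Two batches are therefore optimal when $K=1$, when $S_K\to0$, and when $S_K\to\infty$.

For comparison, no choice of matrix improves on (4) without adaptivity. The argument is that of [1], with an added average over directions.

**Proposition 1** (*Nonadaptive designs*). If nonadaptive designs have $P_e\to0$, then $\liminf nc/L\ge1$. In particular, $n\ge(2-o(1))L/\gamma$.

*Proof.* Choose disjoint sets $I_1,\dots,I_K\subset[M]$ of size $Q=\lfloor M/K\rfloor$, and condition on $B_j\in I_j$ for all $j$. This event has probability at least $(2K)^{-K}$, so the error still tends to zero. The $B_j$ are now independent and uniform, and the support determines each of them.

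Draw the $\mathbf w_j$ independently and uniformly from spheres of radii $\sqrt{\gamma_j}$. They are independent of $A$, so (2) gives $\mathbb E\|\sum_{j\in\mathcal T}A_{B_j}\mathbf w_j\|^2\le n\sum_{j\in\mathcal T}\gamma_j$. Fano's inequality and the Gaussian entropy bound yield, for every $\mathcal T$,
$$(1-o(1))|\mathcal T|L\le I(B_{\mathcal T};\mathbf Y\mid B_{\mathcal T^c},\mathbf w,U)\le\frac n2\log\Big(1+\sum_{j\in\mathcal T}\gamma_j\Big).\qquad\blacksquare$$

### 4.2. Implications of the theorem

We begin with the regime of [2].

**Corollary 1** (*The block gain is squared at low SNR*). For fixed $b$ and $\gamma_j$, the threshold is
$$n^*=\frac{\log m}{C(b\gamma_1,\dots,b\gamma_K)}.$$
Suppose that there are $k$ nonzero entries, each of SNR $s$, so that $K=k/b$ and $\gamma_j=bs$. Write $n_b$ for this threshold. Then
$$b\le n_1/n_b\le b^2.$$
The ratio tends to $b^2$ as $s\to0$ and to $b$ as $s\to\infty$.

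*Proof.* By (8), $S_j\to b\gamma_j$, which gives the threshold. Hence $n_1/n_b=C_{k/b}(b^2s)/C_k(s)$. Merging $b$ senders of power $s$ gives one sender of power at most $b^2s$ with $b$ times the rate, so the ratio is at least $b$. Time division among $b$ groups of $k/b$ senders gives $C_k(s)\ge C_{k/b}(bs)/b\ge C_{k/b}(b^2s)/b^2$. The two limits follow from (5). $\blacksquare$

For the same signals, the ratio in [2, Corollary 3] is $b$ at every SNR. When $b=1$, the adaptive and nonadaptive thresholds both behave as $2\log m/s$ for small $s$. The additional factor $b$ thus requires both adaptivity and block structure.

For long blocks, the cost of learning the direction becomes the dominant term.

**Corollary 2** (*Square-root law*). Suppose that $\gamma\min(b,\sqrt L)\to0$. Then the threshold is
$$n^*=\frac1\gamma\Big(\frac{2L}b+\sqrt{8L}\Big).\tag{11}$$
For every fixed $\epsilon\in(0,1)$, two batches give $P_e\to0$ when $n\ge(1+\epsilon)n^*$. Every design and decoder has $P_e\to1$ when $n\le(1-\epsilon)n^*$.

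*Proof.* Additional measurements can only help, so take $n\sim\lambda n^*$ with $\lambda=1\pm\epsilon$. The hypothesis gives $\gamma\to0$ and $L/n\to0$. We have $G_r(n\gamma)\sim G_b(n\gamma)$, because either $r=b$, or $r=n<b$ and both sides are asymptotic to $(n\gamma)^2/4$.

By (9), $G_b(n^*\gamma)=2L$. By (10), $G_r(n\gamma)/(2L)$ therefore lies asymptotically between $\lambda$ and $\lambda^2$. It follows that $S_K\to0$ and $nC_-(\mathbf S)\sim nC(\mathbf S)\sim G_r(n\gamma)/2$. Theorem 1 now gives the threshold and the two-batch claim. The claim $P_e\to1$ is proved at the end of Section 5.2. $\blacksquare$

Compared with the nonadaptive lower bound $2L/\gamma$, (11) saves a factor asymptotic to $b$ when $b\ll\sqrt L$, and to $\sqrt{L/2}$ when $b\gg\sqrt L$. In the latter case, our design spends about half of its energy on training.

**Corollary 3** (*Fixed block SNR*). If $\gamma$ is fixed and $b\to\infty$, the threshold is
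$$n^*=\frac{2KL}{\log\min(b,L)},$$
and two batches attain it.

*Proof.* Let $n\sim\lambda n^*$ with $\lambda>0$ fixed. By (9), each $S_j$ has order $\min(b,n)$, which tends to infinity. Also $\log\min(b,n)\sim\log\min(b,L)$. Hence $nC_-(\mathbf S)\sim nC(\mathbf S)\sim\lambda L$ by (5). $\blacksquare$

In this regime $o(\log M)$ adaptive measurements suffice, whereas nonadaptive designs need at least a constant times $\log M$.

## 5. PROOF OF THE THEOREM

Write $E_j=n\gamma_j$. It suffices to prove each claim along a further subsequence of any given subsequence. We may therefore assume that the $S_j$ all tend to zero, all tend to infinity, or converge to some $\mathbf S^*\in(0,\infty)^K$. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability.

### 5.1. The energy that an adaptive sender can deliver

**Lemma 1.** Let $\boldsymbol\theta\sim\mathcal N(0,I_b)$ and $y_t=\langle\boldsymbol\alpha_t,\boldsymbol\theta\rangle+Z_t$ for $t\in[n]$. Suppose that $\boldsymbol\alpha_t$ is a function of $y_1,\dots,y_{t-1}$, and that $\sum_t\|\boldsymbol\alpha_t\|^2\le E$ always. Put $r=\min(b,n)$ and $d=\min(r,E)$. As $d\to\infty$, uniformly over all such strategies,
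$$\sum_t\langle\boldsymbol\alpha_t,\boldsymbol\theta\rangle^2\le\big(1+O_P(d^{-1/2})\big)\,G_r(E).$$

*Proof.* Given $y_1,\dots,y_t$, the vector $\boldsymbol\theta$ is Gaussian, with some mean $\boldsymbol\mu_t$ and covariance $\Sigma_t=(I+\sum_{s\le t}\boldsymbol\alpha_s\boldsymbol\alpha_s^{\mathrm T})^{-1}$. The Kalman recursion is
$$\boldsymbol\mu_t=\boldsymbol\mu_{t-1}+\mathbf h_t\xi_t,\qquad\Sigma_t=\Sigma_{t-1}-\mathbf h_t\mathbf h_t^{\mathrm T},\qquad \mathbf h_t=\frac{\Sigma_{t-1}\boldsymbol\alpha_t}{\sqrt{1+\boldsymbol\alpha_t^{\mathrm T}\Sigma_{t-1}\boldsymbol\alpha_t}}.$$
Here $\boldsymbol\mu_0=0$, the vector $\mathbf h_t$ is determined by the past, and $\xi_t$ is $\mathcal N(0,1)$ given the past. In particular, $\sum_t\mathbf h_t\mathbf h_t^{\mathrm T}=I-\Sigma_n\preceq I$.

The matrix $V=\sum_t\boldsymbol\alpha_t\boldsymbol\alpha_t^{\mathrm T}$ has rank at most $r$ and trace at most $E$. Let $\lambda_1\ge\dots\ge\lambda_r$ be its largest eigenvalues, and put
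$$\tau=\sum_t\|\mathbf h_t\|^2=\operatorname{tr}(I-\Sigma_n)=\sum_{i=1}^r\frac{\lambda_i}{1+\lambda_i}\le d.$$

We first show that $\|\boldsymbol\mu_n\|^2$ is close to $\tau$, although both are random. Their difference
$$D=\|\boldsymbol\mu_n\|^2-\tau=\sum_t\big[2\langle\boldsymbol\mu_{t-1},\mathbf h_t\rangle\xi_t+\|\mathbf h_t\|^2(\xi_t^2-1)\big]$$
is a sum of martingale differences. Thus $\mathbb E\|\boldsymbol\mu_n\|^2=\mathbb E\tau\le d$, and
$$\mathbb ED^2=4\sum_t\mathbb E\langle\boldsymbol\mu_{t-1},\mathbf h_t\rangle^2+2\sum_t\mathbb E\|\mathbf h_t\|^4.$$
The quantity $\langle\boldsymbol\mu_{t-1},\mathbf h_t\rangle$ is the conditional mean of $\langle\boldsymbol\mu_n,\mathbf h_t\rangle$ given $y_1,\dots,y_{t-1}$. By Jensen's inequality, the first sum is at most $\mathbb E\sum_t\langle\boldsymbol\mu_n,\mathbf h_t\rangle^2\le\mathbb E\|\boldsymbol\mu_n\|^2\le d$. The second sum is at most $d$ because $\|\mathbf h_t\|\le1$. Therefore
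$$\mathbb ED^2\le6d.\tag{12}$$

Next, the top eigenvalue contributes at most one to $\tau$, however much energy it uses. With $x=E-\lambda_1$, concavity and monotonicity of $\lambda/(1+\lambda)$ give $\tau\le1+rx/(r+x)$. Hence, in every realization,
$$\boldsymbol\mu_n^{\mathrm T}V\boldsymbol\mu_n\le\lambda_1(\tau+D)\le(E-x)\frac{rx}{r+x}+E+E|D|\le G_r(E)+E(1+|D|).\tag{13}$$

Finally, $\mathbb E\|V^{1/2}(\boldsymbol\theta-\boldsymbol\mu_n)\|^2=\mathbb E\operatorname{tr}(V\Sigma_n)=\mathbb E\tau\le d$. The triangle inequality, (12) and (13) give
$$\|V^{1/2}\boldsymbol\theta\|\le\sqrt{G_r(E)+O_P(E\sqrt d)}+O_P(\sqrt d).$$
The lemma follows because $G_r(E)\ge Ed/6\ge d^2/6$. $\blacksquare$

### 5.2. Necessity

Suppose that $P_e\to0$ but $nC(\mathbf S)\le(1-\kappa)L$ along a subsequence, for some $\kappa\in(0,1)$. We may assume that $n\gamma\to\infty$. Indeed, if $n\gamma$ is bounded, raise $\gamma$ to $L^{1/3}/n$, keeping the ratios $\gamma_j/\gamma$. This shrinks the class in (3), and $nC(\mathbf S)\le(n\gamma)^2/8=o(L)$.

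Fix $\eta>0$, and let $J_j=\sum_t\langle\mathbf a_{t,B_j},\mathbf w_j\rangle^2$ be the energy received from block $B_j$. We choose a distribution for $\mathbf w$ such that, with probability tending to one uniformly in the value of $\mathbf B=(B_1,\dots,B_K)$,
$$\|\mathbf w_j\|^2\ge\gamma_j\quad\text{and}\quad J_j\le(1+\eta)^3nS_j\qquad\text{for all }j.\tag{14}$$
Along a further subsequence, one of the following two cases holds.

*Bounded $b$.* Take any $\mathbf w$ with $\|\mathbf w_j\|^2=\gamma_j$. The Cauchy–Schwarz inequality and (2) give $J_j\le bE_j$, and $bE_j\sim nS_j$ by (8).

*$b\to\infty$.* Let $\mathbf w_j=\sigma_j\boldsymbol\theta_j$, where $\sigma_j^2=(1+\eta)\gamma_j/b$ and the $\boldsymbol\theta_j$ are independent standard Gaussian vectors. The first part of (14) follows from the law of large numbers. For the second, condition on $U$, $\mathbf B$ and all $\mathbf w_i$ with $i\ne j$. Subtract from each $Y_t$ the contributions of the senders $i\neq j$. The resulting outputs determine the original ones recursively, so Lemma 1 applies with $\boldsymbol\alpha_t=\sigma_j\mathbf a_{t,B_j}$ and $E=(1+\eta)E_j$. Here $d\to\infty$, and (10) gives $J_j\le(1+o_P(1))(1+\eta)^2nS_j$.

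Now condition on $B_j\in I_j$ as in Proposition 1, and define a feedback code. Sender $j$, with message $i\in I_j$, transmits $\langle\mathbf a_{t,i},\mathbf w_j\rangle$. It falls silent for good as soon as continuing would take its energy above $(1+\eta)^3nS_j$. On the event (14), the outputs coincide with those of (1). The error of this code, averaged over $(\mathbf w,U)$, therefore tends to zero. Fixing a suitable value of $(\mathbf w,U)$ gives deterministic codes of length $n$ with $\lfloor M/K\rfloor$ messages per sender, powers $(1+\eta)^3\mathbf S$, and vanishing error.

If $\mathbf S\to\mathbf S^*$, the definition of capacity gives $\limsup L/n\le C((1+\eta)^4\mathbf S^*)\le(1+\eta)^4C(\mathbf S^*)$. In the other two cases, (6) and $C_+\sim C$ give $L\le(1+o(1))(1+\eta)^3nC(\mathbf S)$. For small $\eta$, each bound contradicts $nC(\mathbf S)\le(1-\kappa)L$. This proves (b).

*The strong converse in Corollary 2.* There $n\gamma\to\infty$ and $nS_K\le(1-\epsilon+o(1))\,2L$. Choose $\eta$ so that eventually $(1+\eta)^3nS_K\le(2-\epsilon)L$. Draw $\mathbf w$ as above, and truncate sender $K$ at energy $(2-\epsilon)L$. By (14), the truncation changes the success probability by $o(1)$.

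Condition on $\mathbf w,U,B_1,\dots,B_{K-1}$. Let $P_i$ be the law of the outputs when $B_K=i$, and let $P_0$ be their law when sender $K$ is silent. Under $P_i$,
$$\log\frac{dP_i}{dP_0}=\sum_tX_{K,t}Z_t+\frac12\sum_tX_{K,t}^2.$$
The first sum has mean zero and variance at most $2L$. Thus the right side exceeds $(1-\epsilon/4)L$ with probability $O(1/L)$. The events of correct decoding for different $i$ are disjoint, so their $P_0$-probabilities sum to at most one. The average success probability is then at most $O(1/L)+M^{1-\epsilon/4}/(M-K+1)\to0$. Since $\mathbf w$ lies in the class (3) with probability tending to one, $P_e\to1$.

### 5.3. Sufficiency

The hypothesis of (a) or (c) implies $nS_K\to\infty$, and hence $E_j\to\infty$. Fix a small $\delta>0$ and an integer $H\ge K$. We construct designs with $\limsup P_e\le K^2/H$. Since $H$ is arbitrary, the smallest attainable error then tends to zero. All estimates below are uniform over the class in (3).

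Partition $[M]$ into $H$ groups whose sizes differ by at most one. With probability at least $1-K^2/H$, the active blocks lie in distinct groups. Condition on such a $\mathbf B$. To *probe* a group with a vector $\mathbf a$ is to take one measurement with $\mathbf a_{t,i}=\mathbf a$ for all $i$ in the group, and $\mathbf a_{t,i}=0$ elsewhere.

**Step 1: find the occupied groups.** Let $N_1=\lceil\sqrt{\min(n,E_K)}\rceil$. Probe each group with $N_1$ independent, uniformly oriented vectors of squared length $\delta nb/N_1$. This takes $o(n)$ measurements.

The outputs from the group containing $B_j$ are i.i.d., with second moment $\nu_j=1+\delta n\|\mathbf w_j\|^2/N_1\to\infty$ and fourth moment at most $3\nu_j^2$. Their mean square is therefore $(1+o_P(1))\nu_j$. For an empty group it is $1+o_P(1)$.

Select the $K$ groups with the largest mean squares, and number them in decreasing order. With probability tending to one they are the occupied groups, and after relabeling the active blocks accordingly,
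$$\|\mathbf w_j\|^2\ge(1-\delta)\gamma_j.\tag{15}$$
Indeed, at least $j$ active blocks have squared norm at least $\gamma_j$, and one of them is ranked $j$-th or later.

**Step 2: learn the beams.** Put
$$q=\min(b,\lfloor\delta n/H\rfloor),\qquad x_j=\sqrt{G_q(E_j)},\qquad f_j=x_j/E_j\le1/2.$$
We claim that
$$G_q(E_j)\ge\frac{\delta}{2H}\,nS_j\ \text{ for large }n,\qquad\text{and}\qquad G_q(E_j)\sim nS_j\ \text{ if }\mathbf S\text{ is bounded}.\tag{16}$$
The first part follows from (10), and it shows that $x_j\to\infty$. The second is immediate when $q=b$. When $q<b$, both $q$ and $r$ have order $n$. Boundedness of $S_K\ge\gamma\min(r,E_K)/6$ then forces $\gamma\to0$. Thus $E_j=o(q)$, and $G_q(E_j)\sim E_j^2/4\sim G_r(E_j)$.

Draw a uniformly random $b\times q$ matrix $\Phi$ with orthonormal columns. Probe group $j$ with the columns of $\sqrt{f_jnb/q}\,\Phi$. The output is $\mathbf y=\sqrt{f_jnb/q}\,\mathbf v+\mathbf z$, where $\mathbf v=\Phi^{\mathrm T}\mathbf w_j$. Define the unit beam $\mathbf u_j=\Phi\mathbf y/\|\mathbf y\|$ and its gain $g_j=\langle\mathbf u_j,\mathbf w_j\rangle$.

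We have $\|\mathbf v\|^2=(1+o_P(1))\,q\|\mathbf w_j\|^2/b$. This is exact if $q=b$, and otherwise the relative variance is at most $2/q\to0$. By (15), the received training energy $e=f_jnb\|\mathbf v\|^2/q$ is at least $(1-\delta-o_P(1))x_j$. Splitting $\mathbf z$ into a component $\zeta\sim\mathcal N(0,1)$ along $\mathbf v$ and an orthogonal part gives
$$g_j=\|\mathbf v\|\frac{\sqrt e+\zeta}{\sqrt{(\sqrt e+\zeta)^2+\chi^2_{q-1}}}=(1+o_P(1))\,\|\mathbf v\|\sqrt{\frac e{e+q}}.$$

Reserve energy $\rho_j=(1-f_j-2\delta)nb\ge(1-4\delta)(1-f_j)nb$ for each block of group $j$. By (8), $(1-f_j)E_j\,qx_j/(q+x_j)=G_q(E_j)$. Hence, with probability tending to one,
$$g_j>0\qquad\text{and}\qquad\rho_jg_j^2\ge(1-7\delta)\,G_q(E_j).\tag{17}$$
Condition on this event. We finish in one of two ways.

**Step 3a: time division.** Give each selected group $N=\lfloor(1-2\delta)n/K\rfloor$ measurements of its own. Assign each block $i$ of group $j$ an independent uniform unit vector $\mathbf c_i\in\mathbb R^N$, and use the rows $\mathbf a_{t,i}=\sqrt{\rho_j}\,c_{i,t}\mathbf u_j$. The output is $\sqrt{\rho_j}\,g_j\mathbf c_{B_j}+\mathbf z$. Decode to the codeword that makes the smallest angle with it.

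By (17), with probability tending to one the angle $\beta$ to the true codeword is acute, and
$$\cot^2\beta=\frac{(\sqrt{\rho_j}\,g_j+\zeta')^2}{\chi^2_{N-1}}\ge(1-8\delta)\frac{G_q(E_K)}N,$$
where $\zeta'\sim\mathcal N(0,1)$. An independent uniform unit vector lies within angle $\beta$ of a given direction with probability at most $(\sin\beta)^{N-1}$. The error in each group is therefore at most
$$o(1)+M\Big(1+(1-8\delta)\frac{G_q(E_K)}N\Big)^{-(N-1)/2}\le o(1)+\exp\big[L-(1-8\delta-o(1))\,nC_-(\mathbf S)\big].$$
For bounded $\mathbf S$, the last inequality follows from the second part of (16), since $N\log(1+P/N)$ is increasing in both arguments and homogeneous of degree one. For $S_K\to\infty$, it follows from the first part, since constant factors inside the logarithm are negligible. Under the hypothesis of (c), the bound tends to zero for small $\delta$.

To obtain two batches, replace every $\gamma_j$ by $\gamma$. This enlarges the class in (3) and leaves $C_-$ unchanged. Step 2 is then the same for every group, so it can be run on all $H$ groups together with Step 1. This proves (c). It also proves (a) when $S_K$ tends to zero or to infinity.

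**Step 3b: feedback coding.** It remains to prove (a) when $\mathbf S\to\mathbf S^*$. Probe group $j$ once with $\sqrt{\delta nb}\,\mathbf u_j$, and divide the output by $\sqrt{\delta nb}$ to obtain $\hat g_j$. By (17), $\delta nbg_j^2\to\infty$, so $\hat g_j/g_j\to1$ in probability.

We use a concatenated code [15]. Fix a feedback code of length $N$ with $Q$ messages per sender, powers $(1-8\delta)\mathbf S^*$, and error at most $\delta/2$, such that
$$\log Q\ge(1-9\delta)NC(\mathbf S^*),\qquad Q^\delta\ge2.$$
Such a code exists because $C((1-8\delta)\mathbf S^*)\ge(1-8\delta)C(\mathbf S^*)$. To make its symbols bounded, let all senders fall silent once the output history calls for a symbol exceeding a large constant in magnitude, for any sender and any message. This does not increase the powers. For a large enough constant, the error remains at most $\delta$.

Run $\ell=\lfloor(1-2\delta)n/N\rfloor$ copies of this code. Assign each block $i$ an independent uniform string in $[Q]^\ell$. In a given copy, block $i$ of group $j$ uses the row $\hat g_j^{-1}X\mathbf u_j$. Here $X$ is the symbol that sender $j$ would transmit, given the past outputs of that copy, if its message were the corresponding letter of the string of $i$. A block falls silent if continuing would take its energy in these copies above $\rho_j$.

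Ignore the last rule for a moment. Given the earlier steps, the copies are i.i.d. uses of the code on the channel $Y=\sum_j(g_j/\hat g_j)X_j+Z$. The symbols are bounded and $N$ is fixed. Hence the law of the messages and outputs of one copy has relative entropy $o_P(1)$ with respect to its law under unit gains. By Pinsker's and Chebyshev's inequalities, with probability tending to one, at most $2\delta\ell$ copies are decoded wrongly and block $B_j$ spends energy at most $g_j^{-2}(1-8\delta+o(1))nS_j^*$. By (16) and (17), this energy is less than $\rho_j$. So no active block is silenced.

In each selected group, output the unique block whose string differs from the decoded string in at most $2\delta\ell$ places. The active block qualifies. The string of an inactive block is independent of the outputs, so it qualifies with probability at most
$$2^\ell Q^{-(1-2\delta)\ell}\le Q^{-(1-3\delta)\ell}\le\exp\big[-(1-14\delta-o(1))\,nC(\mathbf S^*)\big].$$
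For small $\delta$, this is $o(1/M)$ under the hypothesis of (a).

Both constructions use at most $o(n)+\delta n+(1-2\delta)n\le n$ measurements. In every realization, each block spends energy at most $\delta nb+f_jnb+\delta nb+\rho_j=nb$, so (2) holds. $\blacksquare$

## 6. CONCLUSION

For a fixed number of nonzero blocks under a per-block energy limit, adaptive support recovery has the threshold of a Gaussian MAC with feedback whose received energies are given by (8). No adaptive strategy delivers more energy, to first order, than one training phase followed by beamforming. At low SNR and equal magnitudes, this squares the block gain of [2] for fixed block sizes. For long blocks at sufficiently low SNR, it replaces $\log M$ by $\sqrt{2\log M}$. We have not treated a growing number of nonzero blocks, or limits on individual entries of the measurement matrix.
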